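# A Short Proof of the Regret Bound in Reverse Causal Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner whose predictions change the population must estimate that change while paying for every model it deploys. Bracale, Maity, Sun and Banerjee proposed a doubling algorithm for this task, and bounded both its regret and the efficiency loss of its design. We derive the two bounds from two elementary inequalities and a geometric series, with no union bound, Taylor expansion or imported lemma. The original proof uses two conditions that its statement leaves out. We prove the theorem under weaker forms of both, and show by example that it is false if either is removed. When the noise level is bounded away from zero, our argument also squares the rate for the efficiency loss.

## 1 Introduction

When an employer moves its hiring threshold, workers reconsider whether training is worth its cost. The threshold therefore shapes the population on which it is judged, as in the performative prediction framework of Perdomo et al. (2020). Bracale et al. (2025a) study the *reverse causal* case, in which a model affects the data only through the actions of agents. Their learner alternates between trying models to estimate the agents' response and deploying the model that looks best.

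Their main theorem (Section 5 of that paper) turns estimation rates into guarantees for this learner. Suppose that $n$ trials estimate the response at the uniform rate $(\log n/n)^\eta$, and the optimal design at the uniform rate $(\log n/n)^\delta$. The theorem asserts that after $M$ rounds the regret and the relative efficiency loss satisfy

$$
\operatorname{Reg}(M)=O_P\big(M^{\frac1{1+\eta}}\log^\eta M\big),\qquad
\operatorname{REL}=O_P\big(M^{-\frac\delta{1+\eta}}\log^\delta M\big). \tag{1}
$$

We give a short proof of (1) for the same algorithm, for general estimators, and for all $\eta,\delta\in(0,1)$.

The statement needs care in two places. The original proof treats the constants hidden in $O_P$ as common to all episodes. It also divides by the estimated design density as though that density could not vanish. Under the weakest reading of the printed hypotheses these steps fail, and so do both bounds in (1). We therefore state the required conditions explicitly, each in a weaker form than the original proof uses.

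Our contributions are as follows.

1. In Section 3 we bound the efficiency loss of a design by one deterministic inequality. This gives the second half of (1), and also the design theorem in Section 4 of Bracale et al. (2025a).
2. In Section 4 we bound the regret along each sample path, which gives the first half of (1).
3. In Section 4.1 we show that neither condition can be dropped, even when the response is estimated by isotonic regression.

The proof of (1) occupies Appendices A.1 and A.2. It does not depend on the counterexamples.

### 1.1 Related work

The only earlier proof of (1) that we know is the original one. For the design, it imports an expansion of the efficiency loss from Zhao and Yao (2012), and then expands the resulting integral. For the regret, it makes three separate comparisons of true and estimated risks, and then intersects good events over rounds and over episodes.

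Our tools are classical. One comparison of risks suffices, by the basic inequality of empirical risk minimization (Devroye et al., 1996, Chapter 8). Lin and Zrnic (2023, Theorem 1) use this inequality for performative risk. Summing over doubling episodes is standard in dynamic pricing, where explicit tail bounds are available (Fan et al., 2021; Bracale et al., 2025b). Our logarithmic moment condition is the usual one for discounted random series (Vervaat, 1979; Goldie and Maller, 2000). The identity behind our design bound is the $\chi^2$ identity of importance sampling (see Agapiou et al., 2017). Li and Simchi-Levi (2026) study the related loss of a plug-in Neyman allocation.

The Lin–Zrnic inequality alone would shorten only the risk comparison. We also replace both expansions by a direct comparison of the two designs, and both intersections of events by a single sum.

## 2 Learning with binary actions

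A model $\theta\in\Theta$ leads an agent to choose $A\in\{0,1\}$ with
$$\pi(\theta)=\mathbb P_\theta(A=1)=F(b(\theta)).$$
Here $b:\Theta\to[0,1]$ is a known incentive and $F$ is an unknown cost distribution function. The law of the observation $Z$ given $A$ is known and does not depend on $\theta$. With $\ell_a(\theta)=\mathbb E[\ell(\theta;Z)\mid A=a]$, the performative risk is

$$
\operatorname{PR}(\theta)=\ell_0(\theta)+\pi(\theta)\{\ell_1(\theta)-\ell_0(\theta)\}. \tag{2}
$$

Let $\theta^\star$ minimize (2). The regret of deploying $\theta_1,\dots,\theta_M$ is
$$\operatorname{Reg}(M)=\sum_{m=1}^M\{\operatorname{PR}(\theta_m)-\operatorname{PR}(\theta^\star)\}.$$
As in the original paper, the minimizers we use are assumed to exist.

> **Algorithm 1** (Bracale et al., 2025a, Algorithm 3). Fix an integer $\tau\ge1$ and $\alpha\in(0,1]$. Episode $k$ has $L_k=\tau2^{k-1}$ rounds. Start from the uniform density $\hat d_1$ on $[0,1]$. For $k=1,2,\dots$:
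>
> 1. *Explore.* Draw $n_k=\lceil L_k^\alpha\rceil$ incentives independently from $\hat d_k$. Deploy models with these incentives and record the responses.
> 2. *Update.* Form estimates $\hat\pi_k$ of $\pi$ and $\hat\sigma_k$ of the noise level. Set $\hat d_{k+1}\propto\hat\sigma_k$.
> 3. *Exploit.* For the rest of the episode, deploy a minimizer $\hat\theta_k$ of $\widehat{\operatorname{PR}}_k$, which is (2) with $\hat\pi_k$ in place of $\pi$.

Throughout, $K$ is the episode containing round $M$, and
$$e_k=\sup_{\theta\in\Theta}|\hat\pi_k(\theta)-\pi(\theta)|,\qquad r_k=\frac{\log(1+n_k)}{n_k}.$$
The symbols $\lesssim$ and $\asymp$ hide deterministic constants that do not depend on $k$ or $M$. Since $M/2<L_K<M+\tau$, we have

$$
L_K\asymp M,\qquad r_K\asymp M^{-\alpha}\log M\qquad(M\ge2). \tag{3}
$$

## 3 Efficiency of the estimated design

Let $\sigma(b)$ be the noise level of a response at incentive $b$, with $0<\int\sigma<\infty$. The target design is $d^\star=\sigma/\int\sigma$ (Müller, 1984; Zhao and Yao, 2012). It is optimal for the usual bias–variance form of the mean integrated squared error,

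$$
\operatorname{MISE}(d)=\inf_h\{\beta(h)+v(h)U(d)\},\qquad U(d)=\int\frac{\sigma^2}{d}. \tag{4}
$$

Here $h$ ranges over any set of tuning parameters. The functions $\beta\ge0$ and $v>0$ may depend on the sample size but not on $d$, and $\operatorname{MISE}(d^\star)>0$. Integrals with a density in the denominator are taken over $\{\sigma>0\}$. Local linear smoothing, for example, has $\beta(h)\propto h^4$ and $v(h)\propto1/(nh)$. The relative efficiency loss is
$$\operatorname{REL}(d)=1-\frac{\operatorname{MISE}(d^\star)}{\operatorname{MISE}(d)}.$$

**Assumption 1.**

- **(A1)** $\|\hat d_k-d^\star\|_\infty=O_P(r_k^\delta)$ for some $\delta\in(0,1)$.
- **(A2)** $\int d^\star/\hat d_k=O_P(1)$.

Condition (A1) is the printed hypothesis. The Taylor step of the original proof treats the integral in (A2) as $1+o_P(1)$, whereas we need only boundedness.

**Theorem 1.** *Every density $d$ with $\int d^\star/d<\infty$ satisfies*

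$$
0\le\operatorname{REL}(d)\le\|d-d^\star\|_\infty\int\frac{d^\star}{d}. \tag{5}
$$

*Hence, under (A1) and (A2), $\operatorname{REL}(\hat d_K)=O_P(M^{-\alpha\delta}\log^\delta M)$.*

The idea is that multiplying $U$ by a factor $u\ge1$ multiplies (4) by at most $u$. The case $\alpha=1$ is the design theorem of Bracale et al. (2025a).

**Remark 1.** Condition (A2) follows from (A1) when $\inf\sigma>0$, because then $\hat d_k\ge d^\star/2$ with probability tending to one. In this case $\delta$ can be replaced by $2\delta$ in the conclusion (Appendix A.1).

Condition (A2) also follows from (A1) when $\hat d_k\gtrsim r_k^\delta$, because $d^\star/d\le1+\|d-d^\star\|_\infty/d$. If $\sigma$ is bounded, the learner can enforce this floor and keep (A1) by mixing in the uniform density with weight $r_k^\delta$. This is the defensive mixture of Hesterberg (1995).

**Remark 2.** One may instead take $\operatorname{MISE}(d)$ to be the exact expectation $\mathbb E_d\int(\hat F-F)^2$, for any $[0,1]$-valued estimator based on a fixed number $N$ of design points. Samples from $d$ and $d^\star$ can be coupled to agree except with probability at most $N\|d-d^\star\|_\infty$. The two values of MISE differ by at most this amount, so (A1) alone gives the rate in Theorem 1. We claim no upper bound for the exact expectation with growing $N$. The original proof likewise works only through $U$.

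## 4 Regret of the plug-in learner

**Assumption 2.**

- **(A3)** $|\ell_a(\theta)|\le B$ for all $a$ and $\theta$.
- **(A4)** For some $\eta\in(0,1)$ and all $k\ge K_0$,
$$e_k\le W\,T_k\,r_k^\eta .$$
Here $W\ge0$ is a finite random variable. Each $T_k\ge0$ is stochastically smaller than one finite random variable $T\ge1$, and $\mathbb E\log T<\infty$.

No independence is assumed. Condition (A3) is the printed one. Without the requirement $\mathbb E\log T<\infty$, condition (A4) says just that $e_k/r_k^\eta$ is tight, which is the weakest reading of the printed hypothesis $e_k=O_P(r_k^\eta)$. Each of the following implies (A4).

- *One random constant serves all $k\ge K_0$.* This is the case $T\equiv1$. The original proof uses it when it chooses constants valid with probability $1-\varepsilon/K$ and treats them as free of $k$ and $K$.
- *$\mathbb P(e_k>Cr_k^\eta)\le n_k^{-c}$ for some $C,c>0$ and all large $k$.* This is how Bracale et al. (2025b) define $O_P$. The Borel–Cantelli lemma reduces it to the first case.
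- *$\sup_k\mathbb E(e_k/r_k^\eta)^p<\infty$ for some $p>0$.* Markov's inequality gives a $T$ with a polynomial tail.

**Theorem 2.** *Under (A3) and (A4), Algorithm 1 satisfies*

$$
\operatorname{Reg}(M)=O_P\big(M^\alpha+M^{1-\alpha\eta}\log^\eta M\big). \tag{6}
$$

*The exponent $\max(\alpha,1-\alpha\eta)$ is smallest at $\alpha=1/(1+\eta)$. For this choice,*
$$\operatorname{Reg}(M)=O_P\big(M^{\frac1{1+\eta}}\log^\eta M\big),$$
*and, if (A1) and (A2) hold,*
$$\operatorname{REL}(\hat d_K)=O_P\big(M^{-\frac\delta{1+\eta}}\log^\delta M\big).$$

The two terms in (6) are the costs of exploring and exploiting in the last episode. The bounds for earlier episodes are geometrically smaller.

### 4.1 Necessity of the two conditions

Let $M_K=\tau(2^K-1)$ be the last round of episode $K$.

**Proposition 3.** *There are instances of Algorithm 1, with Bernoulli responses and with $\hat\pi_k$ given by isotonic regression, that behave as follows.*

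*(i) Let $T\ge1$ be any finite random variable with $\mathbb E\log T=\infty$, and take $\eta=1/2$, $\delta=1/4$, $\alpha=2/3$. Conditions (A1)–(A4) hold with this $T$, apart from the logarithmic moment. Nevertheless,*
$$\frac{\operatorname{Reg}(M_K)}{M_K^{2/3}\log^{1/2}M_K}\to\infty\quad\text{in probability.}$$

*(ii) Take $\eta=1/4$, $\delta=1/8$ and any $\alpha$. Conditions (A1), (A3) and (A4) hold with $T\equiv1$, but $\operatorname{REL}(\hat d_k)=1$ for every $k\ge2$. Also, with probability tending to one, $\operatorname{Reg}(M_K)$ is at least a constant multiple of the rate in (6).*

By (i), no larger class of laws for $T$ can be allowed in (A4). By (ii), condition (A2) cannot be deleted, and the trade-off in $\alpha$ can occur in the actual regret. The estimate $\hat\sigma_k$ in these examples is artificial. This is permitted because the printed theorem restricts it only through (A1).

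## 5 Conclusions

The guarantees (1) come from two deterministic facts. A plug-in model loses at most a constant times the uniform error of the estimated response. A design loses at most its uniform error times $\int d^\star/d$. Neither fact depends on how the estimates were produced, so the adaptivity of the design plays no part in the proof. It matters only when the rates in (A1) and (A4) are checked for a particular estimator.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

Put $u=U(d)/U(d^\star)=\int(d^\star)^2/d$. By Cauchy–Schwarz, $u\ge1$. Comparing the expressions in (4) for each $h$ gives
$$\operatorname{MISE}(d^\star)\le\operatorname{MISE}(d)\le u\operatorname{MISE}(d^\star).$$
Therefore
$$
0\le\operatorname{REL}(d)\le1-\frac1u\le u-1=\int(d^\star-d)\frac{d^\star}{d}\le\|d-d^\star\|_\infty\int\frac{d^\star}{d}.
$$
Now take $d=\hat d_K$ and use (A1), (A2) and (3). ∎

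For the faster rate in Remark 1, suppose $\inf\sigma>0$ and $d\ge d^\star/2$. Subtracting $\int(d^\star-d)=0$ gives $u-1=\int(d^\star-d)^2/d\le2\|d-d^\star\|_\infty^2/\inf d^\star$.

### A.2 Proof of Theorem 2

**Step 1: one round.** By (A3), every round has regret in $[0,2B]$. By (2), $|\widehat{\operatorname{PR}}_k-\operatorname{PR}|\le2Be_k$ on $\Theta$, so
$$
\operatorname{PR}(\hat\theta_k)\le\widehat{\operatorname{PR}}_k(\hat\theta_k)+2Be_k\le\widehat{\operatorname{PR}}_k(\theta^\star)+2Be_k\le\operatorname{PR}(\theta^\star)+4Be_k .
$$

**Step 2: all rounds.** Let $\lambda=2^{\alpha\eta-1}<1$ and $S_K=\sum_{k=K_0}^K\lambda^{K-k}T_k$. For $k\le K$, we have $n_k\le2L_k^\alpha$ and
$$L_kr_k^\eta\le L_k^{1-\alpha\eta}\log^\eta(1+L_K)\lesssim\lambda^{K-k}M^{1-\alpha\eta}\log^\eta M .$$
Fewer than $L_{K_0}$ rounds precede episode $K_0$. Hence, by Step 1 and (A4),
$$
\operatorname{Reg}(M)\le2BL_{K_0}+\sum_{k=K_0}^K(2Bn_k+4BL_ke_k)\lesssim M^\alpha+WS_K\,M^{1-\alpha\eta}\log^\eta M .
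$$

If $T\equiv1$, as in the original proof, then $S_K\le1/(1-\lambda)$ and (6) follows. For general $T$, the function $x\mapsto\min(1,x)$ is nondecreasing and subadditive, so for $t\ge1$
$$
\sup_K\mathbb P(S_K>t)\le\sup_K\mathbb E\min(1,S_K/t)\le\mathbb E\sum_{j\ge0}\min(1,\lambda^jT/t).
$$
The last sum tends to zero as $t\to\infty$, and is at most a constant times $1+\log T$. Dominated convergence gives $S_K=O_P(1)$, and hence (6).

The exponents $\alpha$ and $1-\alpha\eta$ move in opposite directions and meet at $\alpha=1/(1+\eta)$. Substituting this value in (6) and in Theorem 1 finishes the proof. ∎

### A.3 Proof of Proposition 3

**The example.** Take $\Theta=[0,1]$, $b(\theta)=\theta$, $F(b)=b$, $Z=A$ and $\ell(\theta;Z)=2Z-\theta$. Then (A3) holds, $\operatorname{PR}(\theta)=\theta$, $\theta^\star=0$ and $\sigma(b)=\sqrt{b(1-b)}$.

Each model explored in episode $k$ is shown to $n_k^2$ agents. Let $\hat\pi_k$ be the isotonic regression of the observed proportions. As in Mösching and Dümbgen (2020, Section 2.1), interpolate linearly between design points and extend by constants outside their range. We use two standard properties of isotonic regression (Robertson et al., 1988): it preserves the coordinatewise order of data vectors, and it leaves nondecreasing vectors unchanged.

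Before episode $k\ge2$, draw a copy $T_k$ of $T$ independently of the past, and put
$$s_k=\min(1/2,\,T_kr_k^\eta).$$
Let $\hat\sigma_{k-1}$ equal $\gamma_k\sigma$ on $[0,s_k)$ and $\sigma$ on $[s_k,1]$. We take $\gamma_k=s_k$ in (i) and $\gamma_k=0$ in (ii).

**Step 1: the rate hypotheses.** Drop the index $k$. The density $\hat d$ equals $\gamma d^\star/z$ on $[0,s)$ and $d^\star/z$ on $[s,1]$, for a normalizing constant $z$. Since $\int_0^sd^\star\le s$, we have $1-s\le z\le1$. Since also $d^\star(b)\lesssim\sqrt b$, it follows that $\|\hat d-d^\star\|_\infty\lesssim\sqrt s$. This gives (A1) with $\delta=\eta/2$.

Let $n\ge2$ and $h=n^{-1/2}$, and cut $[0,1]$ into $\lceil\sqrt n\,\rceil$ equal cells. Each cell inside $[s,1]$ has $\hat d$-mass at least $cn^{-3/4}$, for an absolute constant $c>0$. Consider the event that all these cells contain a design point and all observed proportions lie within $h$ of their means. By Hoeffding's inequality, it fails with conditional probability at most

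$$
\lceil\sqrt n\,\rceil\exp(-cn^{1/4})+2n\exp(-2n). \tag{7}
$$

On this event, the two properties of isotonic regression give $|\hat\pi(b)-b|\le h$ at the design points, and hence between them. The smallest design point is at most $s+2h$, and the largest is at least $1-h$. Thus

$$
e_k\le s_k+3n_k^{-1/2}\le4T_kr_k^\eta. \tag{8}
$$

The probabilities (7) are summable over episodes, so almost surely (8) holds for all large $k$. Hence $W=\sup_{k\ge2}e_k/(T_kr_k^\eta)$ is finite, as (A4) requires.

**Step 2: a lower bound for one episode.** Let $G_k$ be the event that episode $k$ has no design point below $s_k$. On $G_k$, the estimate $\hat\pi_k$ is constant on $[0,s_k]$. Then $\widehat{\operatorname{PR}}_k(\theta)=2\hat\pi_k(\theta)-\theta$ is strictly decreasing there, so $\hat\theta_k\ge s_k$. Every model in the episode is therefore at least $s_k$, and the episode has regret at least $L_ks_k$.

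**Step 3: part (i).** Condition (A2) holds because $\int d^\star/\hat d_k\le1+s_k/\gamma_k=2$. Moreover,
$$\mathbb P(G_k^c\mid T_k)\lesssim n_ks_k^{5/2}\le T_k^{5/2}n_kr_k^{5/4}.$$
Since $n_kr_k^{5/4}\to0$ and $T$ is finite, $\mathbb P(G_k)\to1$.

Fix $t>0$ and an integer $J$. The sequence $r_k$ is nonincreasing, so on $G_{K-j}$,
$$\frac{\operatorname{Reg}(M_K)}{L_Kr_K^{1/2}}\ge2^{-j}\min\big(\tfrac12r_K^{-1/2},\,T_{K-j}\big).$$
Apply this for $j=0,\dots,J$. Because $r_K\to0$ and the $T_k$ are independent,
$$\limsup_{K\to\infty}\mathbb P\big(\operatorname{Reg}(M_K)\le tL_Kr_K^{1/2}\big)\le\prod_{j=0}^J\mathbb P(T\le2^jt).$$
The condition $\mathbb E\log T=\infty$ gives $\sum_j\mathbb P(T>2^jt)=\infty$, so the product tends to zero as $J\to\infty$. Finally, $L_Kr_K^{1/2}\asymp M_K^{2/3}\log^{1/2}M_K$ by (3).

**Step 4: part (ii).** Now $\hat d_k$ vanishes on $(0,s_k)$, where $\sigma>0$. Thus $U(\hat d_k)=\infty$ and $\operatorname{REL}(\hat d_k)=1$.

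The failure persists for the exact MISE with $n_k$ design points. Under $\hat d_k$ the estimate is constant on $[0,s_k]$, so that MISE is at least $s_k^3/12\gtrsim n_k^{-3/4}$. Under $d^\star$ it is $O(1/n_k)$, by (7) and the first inequality of (8) with $s=0$. The exact efficiency loss therefore tends to one.

The event $G_K$ holds almost surely, so Step 2 gives
$$\operatorname{Reg}(M_K)\ge L_Ks_K\asymp M_K^{1-\alpha\eta}\log^\eta M_K.$$
Also, each model explored in episode $K$ exceeds $1/2$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, $\operatorname{Reg}(M_K)\ge n_K/8\asymp M_K^\alpha$ with probability tending to one. ∎
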